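# How Much Can Contradictions Reduce the Rademacher Complexity of Deep One Class Classifiers? Sharp Bounds for ReLU Networks on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far learning from contradictions (Universum learning) can lower the Rademacher complexity of a one class classifier with learned features. We study bias-free ReLU networks of fixed depth $L\ge2$, unrestricted width and bounded Frobenius norms, on $n\ge d$ standard Gaussian samples in large dimension $d$. We impose $m\le\exp(d^{1/2-\varepsilon})$ contradictions that are independent of the training sample and can be met with half of the norm budget. The smallest achievable ratio of the constrained to the unconstrained expected complexity is, up to constants depending on $L$ and $\varepsilon$,

$$k^{-3/4}\sqrt{\ln 2k},\qquad k=1+\frac{\ln\min(n,m)}{\ln d}.$$

The lower bound holds for every such universum. Random noise attains it when the tolerance is zero and the norm budget is at least 6. Hence, for $n$ polynomial in $d$, these contradictions gain only a constant factor. An example at depth two shows that the exponent $1/2$ cannot be raised.

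## 1. Introduction

One class classifiers detect anomalies after seeing only normal data. When such data are scarce, the learner can also be given *contradictions*: unlabeled points that belong to neither class. The DOC$^3$ algorithm of Dhar and Gonzalez Torres (2021) trains a deep network with weight decay and pushes these points onto the decision boundary.

The theoretical case for DOC$^3$ has two steps. Theorem 3.3 of that paper bounds the false alarm probability through the Empirical Rademacher Complexity (ERC). Theorem 3.4 shows that contradictions cannot increase the ERC, and gives an explicit bound for a *fixed* feature map. With fixed features the gain can be very large, since $D$ linearly independent equality constraints on $D$ features leave at most one hypothesis. A deep network can change its features to accommodate the contradictions, and the size of the gain in that case is left open.

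We settle this question for a Gaussian normal class, in the setting of the abstract.

1. **Lower Bound.** No universum of size at most $\exp(d^{1/2-\varepsilon})$ brings the complexity ratio below order $k^{-3/4}\sqrt{\ln 2k}$ (Theorem 3.3). Here $k$ depends only on $\min(n,m)$, so the bound is unchanged when contradictions vastly outnumber the normal samples.
2. **Matching Example.** With zero tolerance and norm budget at least 6, a noise universum attains this order at every fixed depth (Theorem 3.4).
3. **Threshold.** At depth two and for $n\ge d^2$, the same example with $\exp(d^{1/2+\varepsilon})$ contradictions gains a power of $d$ (Theorem 3.5).

## 2. Deep one class learning under inductive settings

Write $[t]_+=\max(t,0)$, applied coordinatewise to vectors. The letters $c,C$ denote positive absolute constants that may change between lines. Other dependence is shown explicitly.

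**Definition 2.1 (Inductive Setting).** The normal samples $x_1,\dots,x_n$ are i.i.d. $N(0,I_d)$. For $L\ge2$, let

$$\mathcal N_L(\Lambda)=\Big\{x\mapsto W_L[W_{L-1}\cdots[W_1x]_+\cdots]_+\ :\ \prod_{l=1}^L\|W_l\|_F\le\Lambda\Big\},$$

with scalar output and arbitrary finite widths. The inductive class is $\mathcal F_{\rm ind}=\mathcal N_L(\Lambda)$.

After rescaling the layers, the norm condition is the weight decay condition $\sum_l\|W_l\|_F^2\le L\Lambda^{2/L}$. With independent uniform signs $\sigma_i$, the ERC and its mean are

$$\hat{\mathcal R}_n(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac2n\sum_{i=1}^n\sigma_if(x_i)\Big|,\qquad \mathcal R_n(\mathcal F)=\mathbb E\,\hat{\mathcal R}_n(\mathcal F).$$

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$. Let $\mathcal B$ be the absolutely convex hull of the neurons $x\mapsto[w\cdot x]_+$, $w\in\mathbb S$. The following facts are standard (see Neyshabur et al., 2015).

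**Proposition 2.2.**

(i) If $f\in\mathcal N_L(a)$ and $g\in\mathcal N_L(b)$, then $f\pm g\in\mathcal N_L\big((a^{2/L}+b^{2/L})^{L/2}\big)$.

(ii) $\mathcal N_2(1)=\mathcal B\subseteq\mathcal N_L(2^{L/2})$. Nonnegative members of $\mathcal B$ lie in $\mathcal N_L(1)$.

(iii) $c(L)\Lambda\sqrt{d/n}\le\mathcal R_n(\mathcal F_{\rm ind})\le2^L\Lambda\sqrt{d/n}$.

Appendix A contains the proofs of this and all later statements.

## 3. Deep one class learning using Contradictions

### 3.1 Problem Formulation

The decision boundary is $\{f=1\}$, and each contradiction must have a score within a tolerance $\Delta\ge0$ of this level.

**Definition 3.1 (Universum Setting).** Let $\mathcal U=(u_1,\dots,u_m)$, $m\ge1$, be points of $\mathbb R^d$ fixed before the normal samples are drawn. Put

$$\mathcal F_{\rm univ}=\{f\in\mathcal F_{\rm ind}:\ |f(u_j)-1|\le\Delta\ \text{ for all } j\}.$$

We call $\mathcal U$ *admissible* if $\mathcal F_{\rm univ}$ contains a member of $\mathcal N_L(\Lambda/2)$.

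Some such condition is needed, since $\mathcal F_{\rm univ}$ could otherwise be empty. Dhar and Gonzalez Torres write the constraint over the whole universum domain. Their algorithm and their explicit bound use only the $m$ available points, and so do we.

The *noise universum* is $u_j=\sqrt d\,z_j/\|z_j\|$ with i.i.d. $z_j\sim N(0,I_d)$. It is a normalized form of the Gaussian noise in their CIFAR-10 experiments.

**Proposition 3.2.** If every $\|u_j\|=\sqrt d$, then some nonnegative $f_0\in3\mathcal B$ equals 1 on $\mathcal U$. Every such universum is therefore admissible when $\Lambda\ge6$.

### 3.2 Analysis of the Rademacher Complexity

Throughout, let

$$k=1+\frac{\ln\min(n,m)}{\ln d},\qquad\psi(k)=k^{-3/4}\sqrt{\ln2k}.$$

**Theorem 3.3 (Lower Bound).** Let $L\ge2$, $\varepsilon\in(0,\frac12)$, $d\ge d_0(\varepsilon)$, $n\ge d$ and $m\le\exp(d^{1/2-\varepsilon})$. For every $\Lambda>0$, every $\Delta\ge0$ and every admissible $\mathcal U$,

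$$\mathcal R_n(\mathcal F_{\rm univ})\ \ge\ c(L,\varepsilon)\,\psi(k)\,\mathcal R_n(\mathcal F_{\rm ind}).$$

**Theorem 3.4 (Matching Example).** Let $L\ge2$, $d\ge d_0$, $n\ge d$, $m\le\exp(\sqrt d)$, $\Lambda\ge6$ and $\Delta=0$. With probability at least $0.99$, the noise universum satisfies

$$\mathcal R_n(\mathcal F_{\rm univ})\ \le\ C(L)\,\psi(k)\,\mathcal R_n(\mathcal F_{\rm ind}).$$

Where both theorems apply, they have three consequences.

- If $n\le d^{A}$, the ratio is bounded below by a constant depending only on $A$, $L$ and $\varepsilon$.
- A ratio of at most $t$ requires *both* $n$ and $m$ to be at least $d^{\,c(L,\varepsilon)t^{-4/3}-1}$.
- A designed universum beats noise of the same size by at most a constant factor. Raising $m$ beyond $n$ also gains at most a constant factor.

The next result shows that the restriction on $m$ has the right exponent. For $n=d^2$, the ratio stays bounded below up to $m=\exp(d^{1/2-\varepsilon})$, and it can tend to zero at $m=\exp(d^{1/2+\varepsilon})$.

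**Theorem 3.5 (Threshold).** Let $L=2$, $\varepsilon\in(0,\frac12)$, $d\ge d_0(\varepsilon)$, $n\ge d^2$, $m\ge\exp(d^{1/2+\varepsilon})$, $\Lambda\ge6$ and $\Delta=0$. With probability at least $0.99$, the noise universum satisfies

$$\mathcal R_n(\mathcal F_{\rm univ})\ \le\ d^{-\varepsilon/2}\,\mathcal R_n(\mathcal F_{\rm ind}).$$

### 3.3 Construction behind the lower bound

Consider the random function

$$G(w)=\frac1n\sum_{i=1}^n\sigma_i[w\cdot x_i]_+,\qquad w\in\mathbb S.$$

By duality, the contradictions reduce the complexity only if the functions $w\mapsto[w\cdot u_j]_+$ span a good uniform approximation of $G$. We bound the quality of approximation for every subspace of that size.

**Proposition 3.6.** Let $\varepsilon,d,n,m$ be as in Theorem 3.3. For every fixed subspace $V\subset C(\mathbb S)$ that contains the constants and has dimension at most $m+1$,

$$\mathbb E\min_{\varphi\in V}\|G-\varphi\|_\infty\ \ge\ c(\varepsilon)\,\psi(k)\sqrt{d/n}.$$

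The proof weights the neurons by $Q(w)=\prod_i(1+\sigma_i\chi(w\cdot x_i))$, where $\chi$ correlates with the ReLU but has about $k/\varepsilon$ vanishing Gaussian moments. This weighting favors neurons that fit the signs. We must show that no bounded member of $V$ distinguishes it from the uniform weighting.

For $m\le n$ a second moment calculation suffices. For $m\gg n$ it does not, and imposing more vanishing moments would lose the correlation with the ReLU. The main step, Lemma A.3, shows that the same $Q$ already fools all *bounded* polynomials of degree almost $\sqrt d$. A random rotation then passes from polynomials to an arbitrary $V$.

## 4. Existing Approaches and Related Works

Universum learning is due to Vapnik (2006) and Weston et al. (2006). Dhar and Cherkassky (2019) give an earlier one class formulation. Zhang and LeCun (2015) use Rademacher complexity to study networks trained on a mixture of labeled and universum data. Our results differ from the closest earlier work as follows.

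- **(Fixed features)** The explicit bound of Dhar and Gonzalez Torres (2021) encloses the feasible weights in an ellipsoid, following Rosenberg and Bartlett (2007). Tulabandhula and Rudin (2014) treat linear, quadratic and conic constraints from unlabeled points, with a matching lower bound in the quadratic case. These results concern linear classes.
- **(Unconstrained networks)** Neyshabur et al. (2015) and Golowich et al. (2018) bound the complexity of $\mathcal F_{\rm ind}$. We use the layer peeling argument of the former.
- **(Widths)** Wu and Long (2022) characterize average $L_2$ widths of neurons through a kernel spectrum. An $L_2$ argument cannot give Proposition 3.6, because $\mathbb E\|G\|_2^2=1/(2n)$ lacks the factor $d$. Siegel and Xu (2024) and Winckelman (2026) estimate the entropy and Gelfand widths of ReLU balls, with constants depending on $d$. Chen et al. (2023) develop the classical duality between interpolation and approximation for these classes.

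Several ingredients of our proofs have known origins. The role of $\ln m/\ln d$ as a polynomial degree is familiar from random feature models (Ghorbani et al., 2021). Hiding a direction by matching Gaussian moments follows Diakonikolas et al. (2017). The second moment estimate behind the factor $\sqrt{\ln2k}$ parallels the one for spiked tensors (Montanari et al., 2015; Perry et al., 2020). The passage from degree to dimension is in the spirit of Sherstov (2011). Polynomial approximation of the ReLU is used for learning by Goel et al. (2017).

We know of no earlier matching bounds for networks with learned features under universum constraints.

## 5. Conclusions

For wide ReLU networks with weight decay and Gaussian normal data, the best complexity ratio achievable with up to $\exp(d^{1/2-\varepsilon})$ admissible contradictions has order $\psi(k)$. With polynomially many normal samples, no sharper estimate of the expected ERC can therefore show more than a constant gain for DOC$^3$ in this setting.

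These statements concern the capacity term of the generalization bound. They do not rule out gains in the detection accuracy of a trained network. They are also asymptotic in $d$, and the constants are not optimized. Appendix B lists open questions.

## A. Proofs

Below, $Z\sim N(0,1)$. The $L_p$ norms use Gaussian measure for functions on $\mathbb R$ or $\mathbb R^d$, and the uniform probability measure for functions on $\mathbb S$. We write $\|g\|_n^2=\frac1n\sum_ig(x_i)^2$. Besides symmetrization and Dudley's entropy bound, we use four classical results. The first three can be found in Ledoux and Talagrand (1991).

- **Contraction.** Composing a class with a 1-Lipschitz function vanishing at 0 at most doubles the first moment, and the root mean square, of $\sup_f|\sum_i\sigma_if(x_i)|$.
- **Convex concentration.** A convex $s$-Lipschitz function of independent signs is sub-Gaussian about its mean with parameter $Cs$.
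- **Hypercontractivity.** A polynomial $p$ of degree at most $q$ in Gaussian variables satisfies $\|p\|_4\le3^{q/2}\|p\|_2$. By Hölder's inequality, also $\|p\|_2\le3^q\|p\|_1$.
- **V. A. Markov's inequality.** If $|\sum_{j\le K}c_jt^j|\le1$ on $[-1,1]$, then $|c_j|\le K^j/j!\le(eK/j)^j$ for $j\ge1$.

### A.1 Proof of Proposition 2.2

*Part (i).* Rescale the layers of $f$ and $g$ to have norms at most $a^{1/L}$ and $b^{1/L}$. Place the networks side by side. The squared Frobenius norms add in each layer.

*Part (ii).* Cauchy–Schwarz gives $\mathcal N_2(1)\subseteq\mathcal B$. Conversely, $\sum_ba_b[w_b\cdot x]_+$ is realized by first layer rows $\sqrt{|a_b|}\,w_b$ and output weights $\pm\sqrt{|a_b|}$. A nonnegative function passes through further layers on one channel at no cost. In general, carry the positive and negative terms on two channels, at a cost of at most $\sqrt2$ per layer.

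*Part (iii).* For a class $\mathcal H$, let $\mathsf P(\mathcal H)$ be the absolutely convex hull of $\{[h]_+:h\in\mathcal H\}$. Contraction gives $\hat{\mathcal R}_n(\mathsf P(\mathcal H))\le2\hat{\mathcal R}_n(\mathcal H)$.

Represent $g\in\mathcal N_L(1)$ with all $\|W_l\|_F\le1$. If $\|v\|\le1$, the rows $W_{l,j}$ satisfy $\sum_j|v_j|\|W_{l,j}\|\le1$. Induction over the layers gives

$$v\cdot[W_1x]_+\in\mathcal H\ \text{ for all }\|v\|\le1\quad\Longrightarrow\quad g\in\mathsf P^{L-2}(\mathcal H).\tag{1}$$

The class $\mathcal H_0=\{w\cdot x:\|w\|\le1\}$ has complexity $2\mathbb E\|x\|/\sqrt n$, which lies between $\sqrt{d/n}$ and $2\sqrt{d/n}$. For the upper bound, apply (1) with $\mathcal H=\mathcal B=\mathsf P(\mathcal H_0)$. For the lower bound, use $\mathcal H_0\subseteq2\mathcal B$ and part (ii). ∎

### A.2 Proof of Proposition 3.2

For $\|u\|=\sqrt d$ and uniform $w\in\mathbb S$, we have $\mathbb E[w\cdot u]_+=a_d$, where $a_d=\sqrt d/(\sqrt{2\pi}\,\mathbb E\|x\|)\ge1/3$. By Carathéodory's theorem, a finite convex combination of neurons equals $a_d$ at every $u_j$. Divide it by $a_d$ and apply Proposition 2.2(ii). ∎

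### A.3 Proof of Proposition 3.6

**Lemma A.1.** For every integer $q\ge1$ there is a Borel function $h:\mathbb R\to[-1,1]$, orthogonal under Gaussian measure to all polynomials of degree less than $q$, such that

$$\mathbb Eh(Z)^2\le Cq^{-1/2},\qquad\mathbb E\,h(Z)[Z]_+\ge c/q.$$

*Proof.* It suffices to treat large $q$. Put $\Omega=4\sqrt q$ and $h_0(t)=-\int_1^2\cos(s\Omega t)\,ds$. Then $|h_0(t)|\le\min(1,2/(\Omega|t|))$, so $\|h_0\|_2^2\le C/\Omega$. Integration by parts gives

$$\mathbb E\,[Z]_+\cos(\omega Z)=-(2\pi)^{-1/2}\omega^{-2}+O(\omega^{-3}).$$

Hence $\mathbb E\,h_0(Z)[Z]_+\ge c/q$.

The $j$th normalized Hermite coefficient of $e^{i\omega t}$ has squared modulus $e^{-\omega^2}\omega^{2j}/j!$. For $\omega\ge\Omega$, the sum of these over $j<q$ is at most $2^qe^{-\omega^2/2}\le e^{-7q}$. So every polynomial $p$ of degree less than $q$ satisfies

$$|\mathbb E\,h_0p|\le e^{-7q/2}\|p\|_2\le e^{-2q}\|p\|_1.$$

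By Hahn–Banach, some $h_1$ with $\|h_1\|_\infty\le e^{-2q}$ has the same inner products with these polynomials as $h_0$. Take $h=(h_0-h_1)/2$. ∎

**The weighting.** From now on $d$ is large in terms of $\varepsilon$. Set

$$q=\Big\lceil\frac{1000k}{\varepsilon}\Big\rceil,\qquad K=\Big\lceil\frac{20}{\varepsilon}\Big(1+\frac{\ln m}{\ln d}\Big)\Big\rceil,\qquad\theta=d^{-\varepsilon/4}.$$

Then $q\ge2000$, $k\le1+\sqrt d$ and $K\le d^{1/2-\varepsilon}$. Let $\chi=\tau h$, with $h$ from Lemma A.1 and $\tau=c_1q^{1/4}\sqrt{d\ln q/n}$.

Since $n/d\ge\max(1,d^{k-2})\ge k/2$, we have $\tau^2\le2c_1^2q/k$. A sufficiently small $c_1=c_1(\varepsilon)$ therefore ensures

$$|\chi|\le1,\qquad\beta:=n\,\mathbb E\chi(Z)^2\le\frac{d\ln q}{16}\le d^2,\qquad\mathbb E\,\chi(Z)[Z]_+\ge c(\varepsilon)\psi(k)\sqrt{d/n}.\tag{2}$$

Define

$$Q(w)=\prod_{i=1}^n\big(1+\sigma_i\chi(w\cdot x_i)\big)\ge0,\qquad F=Q-1.$$

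Let $\rho=w\cdot w'$. The Hermite expansion of $\chi$ gives $\mathbb E\,\chi(w\cdot x)\chi(w'\cdot x)=\xi(\rho)$, where $\xi(\rho)=\sum_{l\ge q}\hat\chi_l^2\rho^l$. Thus

$$\mathbb E\,F(w)F(w')=(1+\xi(\rho))^n-1=\sum_lb_l\rho^l,$$

with $b_l\ge0$, and $b_l=0$ for $l<q$. For independent uniform $w,w'$, put $T(s)=\sum_{l\ge s}b_l\,\mathbb E|\rho|^l$.

**Lemma A.2.** $T(s)\le2d^{-s/10}$ for all integers $1\le s\le d^{2/3}$.

*Proof.* For $r\in[0,1]$ we have $\sum_lb_lr^l\le e^{\beta r^q}-1$. Taking $r=d^{-2/q}$ gives $b_l\le2d^{2l/q}\le2d^{l/1000}$. So the event $|\rho|\le d^{-1/8}$ contributes at most $\sum_{l\ge s}2d^{-0.124\,l}\le d^{-s/10}$.

On the complementary event, put $y=-\ln(1-\rho^2)\ge d^{-1/4}$. Then

$$y=\sum_{i\ge1}\frac{\rho^{2i}}i\ge|\rho|^q\sum_{i\le q/2}\frac1i\ge\frac12|\rho|^q\ln q,$$

so $\beta|\rho|^q\le dy/8$ by (2). The density of $\rho$ is at most $\sqrt d\,e^{-(d-3)y/2}$. This event therefore contributes at most $2\sqrt d\exp(-d^{3/4}/4)\le d^{-s/10}$. ∎

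**Spherical harmonics.** Let $H_j$ be the space of spherical harmonics of degree $j$, so that $\dim H_j\le d^j$. A superscript $(j)$ denotes projection onto $H_j$. Let $P_j$ be the associated Gegenbauer polynomial with $P_j(1)=1$. It satisfies $|P_j|\le1$, and $\mathbb E\,P_j(\rho)\rho^l=0$ for $l<j$.

For a signed measure or density $\mu$, put

$$\lambda_j(\mu)=\iint P_j(w\cdot w')\,d\mu(w)\,d\mu(w')=\frac{\|\mu^{(j)}\|_2^2}{\dim H_j}.$$

The second equality is the addition formula. Thus $\sqrt{\lambda_j}$ is a seminorm bounded by total variation, and

$$\mathbb E\lambda_j(F)=\sum_lb_l\,\mathbb E\,P_j(\rho)\rho^l\le T(j).\tag{3}$$

For $\mu,\varphi\in L_2(\mathbb S)$ and a Haar random orthogonal map $O$, Schur orthogonality gives

$$\mathbb E_O\langle\mu,\varphi\circ O\rangle^2=\sum_j\lambda_j(\mu)\|\varphi^{(j)}\|_2^2.\tag{4}$$

**Lemma A.3.** Let $Y$ be the supremum of $\big|\sum_{j\le K}\theta^{-j}\langle F,p^{(j)}\rangle\big|$ over polynomials $p$ of degree at most $K$ with $|p|\le1$ on $\mathbb S$. Then $\mathbb EY^2\le C/d^2$.

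*Proof.* The harmonic extension of $p$ is bounded by 1 on the unit ball. Its value at $rw$, for $r\in[-1,1]$, is $\sum_jr^jp^{(j)}(w)$. Markov's coefficient inequality gives $\|p^{(j)}\|_\infty\le(eK/j)^j$. Hence

$$Y\le|\langle F,1\rangle|+\sum_{j=1}^K\Big(\frac{eK}{\theta j}\Big)^j\sup_{\varphi\in H_j,\ \|\varphi\|_\infty\le1}|\langle F,\varphi\rangle|.\tag{5}$$

The first term has second moment at most $T(0)=T(40)\le2d^{-4}$.

Expand $F=\sum_{I\ne\emptyset}\sigma_I\chi_I$, where $\sigma_I=\prod_{i\in I}\sigma_i$ and $\chi_I(w)=\prod_{i\in I}\chi(w\cdot x_i)$. For each $j$, split this sum into the sets with $|I|>40j/q$ and the rest.

*Large sets.* Their sum $F_{\rm large}$ has covariance $\sum_{i>40j/q}\binom ni\xi(\rho)^i$. This power series has coefficients in $[0,b_l]$ and starts above degree $40j$. As in (3),

$$\mathbb E\|F_{\rm large}^{(j)}\|_2^2\le d^j\,T(40j)\le2d^{-3j}.$$

We have $|\langle F_{\rm large},\varphi\rangle|\le\|F_{\rm large}^{(j)}\|_2$ and $eK/\theta\le\sqrt d$. So the large sets contribute to (5) a root mean square of at most $\sum_{j\ge1}\sqrt2\,d^{-j}\le3/d$.

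*Small sets.* These exist only if $j\ge q/40\ge25k/\varepsilon$. If $n>m$, then $K\le21k/\varepsilon$ and there are none. If $n\le m$, then $n\le d^k$, and their number is at most $n^{40j/q}\le d^{\varepsilon j/25}$.

Fix a small set $I$ and let $E_I=\operatorname{span}\{x_i:i\in I\}$, so that $\dim E_I\le j<d$. Let $\bar\varphi$ be the average of $\varphi$ over the orthogonal maps fixing $E_I$ pointwise. Then $\bar\varphi\in H_j$, $|\bar\varphi|\le1$, and

$$|\langle\chi_I,\varphi\rangle|=|\langle\chi_I,\bar\varphi\rangle|\le\|\bar\varphi\|_2.$$

Let $y$ be the projection of $w$ onto $E_I$. By invariance, $\bar\varphi$ is a polynomial in $y$ and $\|w-y\|^2=1-\|y\|^2$. It is therefore a polynomial of degree at most $j$ in $y$, bounded by 1 on the unit ball of $E_I$.

Markov's coefficient inequality, applied on lines through 0, bounds its homogeneous part of degree $j$ by $e^j\|y\|^j$. The remaining parts have lower degree, so they are orthogonal to $\bar\varphi$. Cauchy–Schwarz now gives

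$$\|\bar\varphi\|_2^2\le e^{2j}\,\mathbb E_w\|y\|^{2j}=e^{2j}\prod_{i=0}^{j-1}\frac{\dim E_I+2i}{d+2i}\le\Big(\frac{3e^2j}d\Big)^j.$$

Since $\sqrt3e^2<13$, the small sets contribute to (5) at most

$$\sum_{j\ge25/\varepsilon}\big(13K\,d^{\varepsilon/4+\varepsilon/25-1/2}\big)^j\le\sum_{j\ge25/\varepsilon}d^{-\varepsilon j/2}\le2d^{-12}.\qquad∎$$

**Lemma A.4.** Let $X_V=\sup\{|\langle F,\varphi\rangle|:\varphi\in V,\ \|\varphi\|_\infty\le1\}$. Then $\mathbb EX_V^2\le C/d^2$.

*Proof.* Fix the sample and the signs. By Hahn–Banach, there is a signed measure $\nu$ of total variation at most $Y$ with $\nu^{(j)}=\theta^{-j}F^{(j)}$ for $j\le K$. Let $\tilde\nu$ be its Poisson integral at radius $\theta$. This is a continuous function on $\mathbb S$ with $\|\tilde\nu\|_1\le Y$ and $\tilde\nu^{(j)}=\theta^j\nu^{(j)}$. Hence $\mu=F-\tilde\nu$ satisfies

$$\lambda_j(\mu)=0\quad(j\le K),\qquad\lambda_j(\mu)\le2\lambda_j(F)+2\theta^{2K}Y^2\quad(j>K).\tag{6}$$

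Take an Auerbach basis $(\varphi_i)$ of $V$. Its members have $\|\varphi_i\|_\infty=1$, and every element of the unit ball of $V$ has coefficients in $[-1,1]$. For every orthogonal $O$,

$$X_{V\circ O}\le Y+\sum_i|\langle\mu,\varphi_i\circ O\rangle|.$$

Square and average over $O$, using (4) and (6). The resulting bound no longer involves $\nu$. Now average over the sample and the signs. The law of $F$ is rotation invariant, so (3) gives

$$\mathbb EX_V^2\le2\,\mathbb EY^2+4(m+1)^2\big(T(K)+\theta^{2K}\mathbb EY^2\big).$$

Our choice of $K$ gives $T(K)\le2(dm)^{-4}$ and $\theta^{2K}\le(dm)^{-10}$. Apply Lemma A.3. ∎

**Completing the proof.** Let $\varphi^*\in V$ be nearest to $G$ in sup norm, at distance $\operatorname{dist}(G,V)\le\|G\|_\infty$. Then $\|\varphi^*\|_\infty\le2\|G\|_\infty$. Since $Q\ge0$ and $1\in V$, we have $\|F\|_1\le2+\langle F,1\rangle\le2+X_V$. Therefore

$$\langle F,G\rangle=\langle F,G-\varphi^*\rangle+\langle F,\varphi^*\rangle\le2\operatorname{dist}(G,V)+3\|G\|_\infty X_V.$$

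Independence gives $\mathbb E\langle F,G\rangle=\mathbb E\,\chi(Z)[Z]_+$, and contraction gives $\mathbb E\|G\|_\infty^2\le4d/n$. By (2) and Lemma A.4,

$$2\,\mathbb E\operatorname{dist}(G,V)\ge\big(c(\varepsilon)\psi(k)-C/d\big)\sqrt{d/n}.$$

The term $C/d$ is negligible, because $k\le1+\sqrt d$ implies $\psi(k)\ge cd^{-3/8}$. ∎

### A.4 Proof of Theorem 3.3

Let $V$ be spanned by 1 and the functions $w\mapsto[w\cdot u_j]_+$. By Hahn–Banach, some signed measure $\mu$ of total variation at most 1 annihilates $V$ and has $\int G\,d\mu=\operatorname{dist}(G,V)$. By Carathéodory's theorem, we may take $\mu$ to have at most $m+3$ atoms. Then $g(x)=\int[w\cdot x]_+\,d\mu(w)$ lies in $\mathcal B$, vanishes on $\mathcal U$, and satisfies

$$\frac1n\sum_i\sigma_ig(x_i)=\operatorname{dist}(G,V).$$

Let $f_0\in\mathcal N_L(\Lambda/2)$ witness admissibility, and put $c_L=((1-2^{-2/L})/2)^{L/2}$. By Proposition 2.2(i) and (ii), both functions $f_0\pm c_L\Lambda g$ lie in $\mathcal F_{\rm univ}$. Hence

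$$\mathcal R_n(\mathcal F_{\rm univ})\ge2c_L\Lambda\,\mathbb E\operatorname{dist}(G,V).$$

Propositions 3.6 and 2.2(iii) finish the proof. ∎

### A.5 Proof of Theorem 3.4

We first split the ReLU into a polynomial and a remainder of small complexity.

**Lemma A.5.** Let $d$ be large and let $1\le K\le d$ be an integer. Suppose that either

(a) $\Omega=\sqrt K/20$ and $n\ge d^{40K}$; or

(b) $\Omega=K/(20\sqrt d)\in[1,d^{1/4}]$ and $n\ge d^2$.

Then there is a polynomial $p$ of degree at most $K$, with $p(t)-t/2$ even and $\|p\|_2\le C$, that has the following property. If $r=[\,\cdot\,]_+-p$ and $\mathcal A$ is the absolutely convex hull of $\{r(w\cdot x):w\in\mathbb S\}$, then

$$\mathcal R_n(\mathcal A)\le C\,\Omega^{-3/2}\sqrt{\ln(2+\Omega)}\,\sqrt{d/n}.$$

*Proof.* Let $\zeta$ have density $J(t)\propto(\sin(t/4)/t)^4$. It is symmetric, has finite variance, and its characteristic function is supported in $[-1,1]$. Put

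$$a(t)=\mathbb E[t+\zeta/\Omega]_+,\qquad r_0(t)=a(t)-[t]_+=\mathbb E[\zeta/\Omega-|t|]_+.$$

The function $r_0$ is even and 1-Lipschitz, with $0\le r_0\le C/\Omega$ and $\int r_0\,dt\le C/\Omega^2$. Thus $\|r_0\|_2^2\le C\Omega^{-3}$.

Since $a''(t)=\Omega J(\Omega t)$, Fourier inversion bounds the $j$th derivative of $a$ by $\Omega^{j-1}$ for $j\ge2$. Let $p$ be the Taylor polynomial of $a$ at 0 of degree $K$. Then $p(t)-t/2$ is even. With $\eta=(e\Omega/K)^K$,

$$|a(t)-p(t)|\le\eta|t|^{K+1},\qquad|a'(t)-p'(t)|\le\eta|t|^K.$$

Put $M_j=\sup_{w\in\mathbb S}\|(w\cdot x)^j\|_n$. The usual bound on the norm of a Gaussian matrix gives $\mathbb EM_1\le2$. We claim that

$$\eta\,(\mathbb EM_{K+1}^2)^{1/2}\le C\Omega^{-3/2}.\tag{7}$$

In case (a), compare $\frac1n\sum_ix_i^{\otimes(2K+2)}$ with its mean in Euclidean norm. This gives

$$\mathbb EM_{K+1}^2\le\mathbb EZ^{2K+2}+(\mathbb E\|x\|^{4K+4}/n)^{1/2}\le(3K)^K+1,$$

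so the left side of (7) is at most $2\cdot4^{-K}$. In case (b), $\mathbb EM_{K+1}^2\le\mathbb E\|x\|^{2K+2}\le(3d)^{K+1}$. The left side is then at most $\sqrt{3d}\,4^{-K}$, with $K\ge20\sqrt d$. This proves (7). Since $\mathbb EZ^{2K+2}\le\mathbb EM_{K+1}^2$ and $\Omega\ge1/20$, it also gives $\|p\|_2\le C$.

The function $r_0^2$ is $(C/\Omega)$-Lipschitz, and $n\ge d\Omega^4$ in both cases. Symmetrization and contraction give

$$\mathbb E\sup_w\|r_0(w\cdot x)\|_n^2\le C\Omega^{-3}+C\Omega^{-1}\sqrt{d/n}\le C\Omega^{-3}.$$

Together with (7), this shows that $B=\sup_w\|r(w\cdot x)\|_n$ has mean at most $C\Omega^{-3/2}$.

Integrating along segments and using Hölder's inequality, we see that $w\mapsto r(w\cdot x)$ is Lipschitz from the unit ball to $\|\cdot\|_n$ with constant $A=M_1+\eta M_{K+1}$. Moreover $\mathbb EA\le C$. For any $t\in(0,1]$, Dudley's bound gives

$$\hat{\mathcal R}_n(\mathcal A)\le C\sqrt{\frac dn}\int_0^B\sqrt{\ln(2+2A/s)}\,ds\le C\sqrt{\frac dn}\,\sqrt{\ln(2/t)}\,(B+tA),$$

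where the integral is split at $s=tA$. Take $t=\min(1,\Omega^{-3/2})$ and then take expectations. ∎

**Localization.** Let $f_0$ come from Proposition 3.2. For $f\in\mathcal F_{\rm univ}$, the function $g=(f-f_0)/(2^{L/2}\Lambda)$ lies in $\mathcal N_L(1)$. It vanishes at every $u_j$, and by homogeneity at every $z_j$. Symmetrization, contraction and Proposition 2.2(iii) give

$$\mathbb E\sup_{g\in\mathcal N_L(1)}\Big|\,\|g\|_1-\frac1m\sum_j|g(z_j)|\,\Big|\le2^{L+1}\sqrt{d/m}.\tag{8}$$

So, with probability at least $0.99$, all these $g$ belong to the nonrandom class

$$\mathcal G=\{g\in\mathcal N_L(1):\|g\|_1\le100\cdot2^{L+1}\sqrt{d/m}\}.$$

Since $\|f_0\|_2\le3\le\Lambda$, on this event

$$\mathcal R_n(\mathcal F_{\rm univ})\le2\Lambda/\sqrt n+2^{L/2}\Lambda\,\mathcal R_n(\mathcal G).\tag{9}$$

This step holds for every $m$.

If $k<41$, the theorem follows from $\mathcal F_{\rm univ}\subseteq\mathcal F_{\rm ind}$. Otherwise take $K=\lfloor(k-1)/40\rfloor\ge k/81$, so that $\min(n,m)\ge d^{40K}$. Lemma A.5(a) gives $\mathcal R_n(\mathcal A)\le C\psi(k)\sqrt{d/n}$.

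**Covering the first layer.** Let $\Phi(x)\in\mathbb R^D$ list an orthonormal basis of the polynomials of degree at most $K$ on $\mathbb R^d$. Here $D\le d^{2K}$. For $w\in\mathbb S$, write $p(w\cdot x)=c_w\cdot\Phi(x)$, so that $\|c_w\|=\|p\|_2\le C$. For a positive semidefinite matrix $\Sigma$, let

$$\mathcal E_\Sigma=\{(\Sigma^{1/2}v)\cdot\Phi:\|v\|\le1\}.$$

Suppose $W_1$ has rows $\alpha_bw_b$, with $\alpha_b\ge0$, $w_b\in\mathbb S$ and $\sum_b\alpha_b^2\le1$. For $\|v\|\le1$,

$$v\cdot[W_1x]_+=\sum_bv_b\alpha_b\,p(w_b\cdot x)+\sum_bv_b\alpha_b\,r(w_b\cdot x)\in\mathcal E_\Sigma+\mathcal A,$$

where $\Sigma=\sum_b\alpha_b^2c_{w_b}c_{w_b}^\top$ has trace at most $C$.

Take a $(1/D)$-net, in Frobenius norm, of the positive semidefinite matrices with this trace bound, and add $I/D$ to each net point. This gives a family $\mathcal M$ with traces at most $C+1$ and $\ln|\mathcal M|\le CD^3$. Each $\Sigma$ above satisfies $\Sigma\preceq\Sigma'$ for some $\Sigma'\in\mathcal M$, and then $\mathcal E_\Sigma\subseteq\mathcal E_{\Sigma'}$. By (1), the classes $\mathsf P^{L-2}(\mathcal E_{\Sigma'}+\mathcal A)$, $\Sigma'\in\mathcal M$, cover $\mathcal G$.

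Let $s=\sup_{g\in\mathcal G}\|g\|_n$. On the part of $\mathcal G$ inside any one of these classes, the supremum defining the ERC is convex and $(2s/\sqrt n)$-Lipschitz in the signs. Convex concentration gives

$$\hat{\mathcal R}_n(\mathcal G)\le2^{L-2}\Big(\max_{\Sigma'\in\mathcal M}\hat{\mathcal R}_n(\mathcal E_{\Sigma'})+\hat{\mathcal R}_n(\mathcal A)\Big)+\frac{CsD^{3/2}}{\sqrt n}.\tag{10}$$

**Bounding the terms.** Let $\Gamma=\frac1n\sum_i\Phi(x_i)\Phi(x_i)^\top$. For every $\Sigma'\in\mathcal M$,

$$\hat{\mathcal R}_n(\mathcal E_{\Sigma'})\le2\sqrt{\operatorname{tr}(\Sigma'\Gamma)/n}\le C\sqrt{\|\Gamma\|_{\rm op}/n}.$$

Hypercontractivity gives $\mathbb E\|\Gamma\|_{\rm op}\le1+(\mathbb E\|\Phi\|^4/n)^{1/2}\le1+3^KD/\sqrt n\le2$.

Next, $|g(x)|\le\|x\|$ implies

$$\|g\|_n^2\le\Big(\frac1n\sum_i|g(x_i)|\Big)^{1/2}\Big(\frac1n\sum_i\|x_i\|^3\Big)^{1/2}.$$

Use the definition of $\mathcal G$, and (8) with the $x_i$ in place of the $z_j$. This yields $\mathbb Es^2\le C(L)\,d\min(n,m)^{-1/4}$. Therefore $D^{3/2}\,\mathbb Es\le C(L)\,d^{3K+1/2-5K}\le C(L)$.

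Substituting in (10) and then in (9),

$$\mathcal R_n(\mathcal F_{\rm univ})\le C(L)\Lambda\,\frac{1+\sqrt d\,\psi(k)}{\sqrt n}.$$

Since $k\le1+\sqrt d$, we have $\sqrt d\,\psi(k)\ge c$. Proposition 2.2(iii) completes the proof. ∎

### A.6 Proof of Theorem 3.5

Work on the event where (9) holds. Apply Lemma A.5(b) with $K=\lceil20d^{1/2+0.4\varepsilon}\rceil$ to get

$$\mathcal R_n(\mathcal A)\le Cd^{-0.6\varepsilon}\sqrt{\ln d}\,\sqrt{d/n}.$$

Write $g\in\mathcal G$ as $\sum_ba_b[w_b\cdot x]_+$ with $w_b\in\mathbb S$ and $\sum_b|a_b|\le1$. Put $g_p=\sum_ba_b\,p(w_b\cdot x)$, so that $g-g_p\in\mathcal A$.

Let $s_j$ and $p_j$ be the normalized Hermite coefficients of $[\,\cdot\,]_+$ and $p$. We have $s_0,s_1\ne0$, and for even $j\ge2$,

$$|s_j|=\frac{(j-3)!!}{\sqrt{2\pi j!}}\ge cj^{-5/4}.$$

Both $s_j$ and $p_j$ vanish for odd $j\ge3$. In every other degree, the Hermite component of $g_p$ is $p_j/s_j$ times that of $g$. Using $\|g\|_2^2\le\|g\|_1^{1/2}(\mathbb E\|x\|^3)^{1/2}$, we obtain

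$$\|g_p\|_2\le CK^{5/4}\|g\|_2\le CK^{5/4}\sqrt d\,m^{-1/8}.$$

An $L_2$ ball of radius $t$ in a space of dimension $D$ has complexity at most $2t\sqrt{D/n}$. Here $\ln D\le2K\ln d=o(d^{1/2+\varepsilon})$, while $\ln m\ge d^{1/2+\varepsilon}$. So for large $d$, the functions $g_p$ form a class of complexity at most $1/\sqrt n$. By (9),

$$\mathcal R_n(\mathcal F_{\rm univ})\le C\Lambda\big(d^{-1/2}+d^{-0.6\varepsilon}\sqrt{\ln d}\big)\sqrt{d/n}.$$

By Proposition 2.2(iii), this is at most $d^{-\varepsilon/2}\,\mathcal R_n(\mathcal F_{\rm ind})$ for large $d$. ∎

## B. Future Research

**Width and depth.** The lower bound adds up to $m+3$ units to the first layer, so it does not cover networks much narrower than the universum. The threshold in Theorem 3.5 is proved only at depth two, and deeper networks may withstand more contradictions.

**Tolerance and data.** The matching example uses $\Delta=0$, and its contradictions have the same distribution of directions as the normal class. A positive tolerance, or a universum kept far from the normal data, may permit even less gain than Theorem 3.3 allows. The lower bound also uses rotation invariance, and extending it to anisotropic normal classes is open.
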